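# Recovering Langevin Systems from their Granger Causality Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barnett et al. (2025), building on Wahl et al. (2016, 2017), attach to a Langevin system a Granger causality (GC) map, which records the pairwise-conditional GC rates of the local linearisation at each point of phase space. We ask how much of the system can be recovered from its map. For a linear system, the map fixes neither the signs nor the sizes of the couplings, nor the noise. We prove that almost all nonlinear systems behave differently. With three or more variables, and noise correlations that are either known or constant, the map determines the drift up to an additive constant and the noise covariance up to its overall intensity. With four or more variables and arbitrary unknown noise, it determines each drift component locally up to a substitution $f_i\to F_i(f_i,y_i)$, and this ambiguity does occur. Both thresholds on the number of variables are sharp. We also give an explicit test for recoverability, and show that, up to constants, exactly eight drifts share the GC map of the Lorenz system under isotropic noise. One of them is globally stable.

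## 1 Introduction

Granger causality (GC) measures how far the past of one variable improves prediction of another (Granger, 1963; Geweke, 1984). Its critics and its defenders agree that it does not reveal the mechanism which generates the data. Stokes and Purdon (2017) object that it can be independent of the dynamics of the receiver, while Barrett and Barnett (2013) and Barnett et al. (2018) maintain that it was designed to measure effect rather than mechanism.

Wahl et al. (2016, 2017) made GC a function on the phase space of a Langevin system, by replacing the dynamics near each point with a vector Ornstein-Uhlenbeck (VOU) process. Barnett et al. (2025) computed the resulting *GC map* exactly, including where the linearisation is unstable. They observed that it is unchanged when the noise covariance is multiplied by a positive function, so that only a "ghost" of the noise remains. Since the drift enters through its Jacobian, the map is also unchanged when a constant vector is added to the drift.

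Does the map forget anything else? At a single point it must, since $n^2-n$ rates cannot determine an $n\times n$ Jacobian. But the Jacobians at different points are derivatives of one vector field. Viewed in this way, the map consists of $n^2-n$ functions and the drift of only $n$. This count is suggestive but does not settle the question: as we shall see, additively coupled networks of any size come in infinite-dimensional families with a common map.

In this article we answer the question for almost every drift. We have not found it posed before. The nearest result we know is that of Pellicoro and Stramaglia (2010), who relate GC to coupling strength in weakly coupled Ising systems. Recent identifiability results for diffusions start from different data. Schwank and Drton (2026) recover a drift from the stationary density, given the diffusion matrix and an acyclic interaction graph, and van Seeventer and Salehkaleybar (2026) study when stationary observations of a linear system fix the signs of its couplings. Here the data are the nonnegative GC rates alone, there is feedback between all variables, and the noise variances are unknown functions of the state.

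Our method compares numbers of Taylor coefficients, an idea which goes back to Hilbert's (1902) discussion of his thirteenth problem. It reduces the question to excluding hidden symmetries of the GC formula. The main step is to show that, with at least three variables, any such symmetry must be affine.

The paper thus contributes: (i) recovery of drift and noise when the noise correlations are known or constant, (ii) a description of what can be recovered when they are arbitrary, (iii) sharp dimension thresholds for both, and (iv) an explicit test, together with a full solution for the Lorenz system.

## 2 Granger-causal graphs for vector Ornstein-Uhlenbeck processes

Consider the VOU process $dy=Jy\,dt+dw$ on $\mathbb R^n$, where $dw\sim\mathcal N(0,\Sigma\,dt)$ and $\Sigma$ is positive-definite. We write $J_j$ for column $j$ of $J$, $e_j$ for the $j$th coordinate vector, and $[j]$ for the indices other than $j$. Barnett et al. (2025, Section 2) show that the GC rate from $y_j$ to $y_i$, conditional on the remaining variables, is $\mathcal G_{ij}=\Sigma_{ii}^{-1}J_{ij}^2P$, where $P$ is the positive root of

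$$\gamma P^2-2\alpha P-q=0, \tag{1}$$

$$\gamma=J_{[j]j}^{\mathsf T}\Sigma_{[j][j]}^{-1}J_{[j]j},\qquad \alpha=J_{jj}-\Sigma_{j[j]}\Sigma_{[j][j]}^{-1}J_{[j]j},\qquad q=\Sigma_{jj}-\Sigma_{j[j]}\Sigma_{[j][j]}^{-1}\Sigma_{[j]j}.$$

If $J_{[j]j}=0$, the rate is zero. The array $\mathcal G(J,\Sigma)=(\mathcal G_{ij})_{i\ne j}$ is the *Granger-causal graph*.

We first put this formula in geometric form. Let $K=\Sigma^{-1}$, $\langle x,x'\rangle=x^{\mathsf T}Kx'$ and $\|x\|^2=\langle x,x\rangle$. For $J_j\neq0$, define a number, a vector and a linear form by

$$s_j=\|J_j\|/\|e_j\|,\qquad \tau_j=J_j-s_je_j,\qquad p_j(x)=\langle\tau_j,x\rangle/s_j. \tag{2}$$

**Lemma 1.** *If $J_{[j]j}\ne0$, then*

$$\mathcal G_{ij}=\frac{J_{ij}^2}{\Sigma_{ii}D_j},\qquad D_j=\|e_j\|\,\|J_j\|-\langle e_j,J_j\rangle>0. \tag{3}$$

*Moreover $p_j(\tau_j)=2D_j$ and $p_j(e_j)=-D_j/s_j\neq0$, and the differential of $D_j$ is*

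$$\delta D_j=p_j(\delta J_j)+\frac{\tau_j^{\mathsf T}\,\delta K\,\tau_j}{2s_j}. \tag{4}$$

*Proof.* Block inversion of $\Sigma$ gives $\|e_j\|^2=1/q$, $\langle e_j,J_j\rangle=\alpha/q$ and $\|J_j\|^2=\gamma+\alpha^2/q$. By (1), $1/P=(\sqrt{\alpha^2+q\gamma}-\alpha)/q=D_j$. Substituting (2) gives the two values of $p_j$, and differentiating the expression for $D_j$ gives (4). ∎

Throughout, a tilde marks quantities belonging to a second pair $(\tilde J,\tilde\Sigma)$. Suppose that every column of $J$ has a nonzero off-diagonal entry. By (3), the two pairs have the same graph exactly when all $\tilde D_j>0$ and

$$\tilde J_{ij}=\pm\, r_i\lambda_jJ_{ij}\quad(i\ne j),\qquad r_i=\big(\tilde\Sigma_{ii}/\Sigma_{ii}\big)^{1/2},\qquad \lambda_j=\big(\tilde D_j/D_j\big)^{1/2}. \tag{5}$$

The matrix $\tilde\Sigma$, the signs and the numbers $\lambda_j>0$ may all be chosen freely. Indeed, (1) gives $2\tilde\alpha=\tilde\gamma/\tilde D_j-\tilde q\tilde D_j$, so exactly one value of $\tilde J_{jj}$ yields $\tilde D_j=\lambda_j^2D_j$. This value is a polynomial in $\lambda_j$. For $\Sigma=\tilde\Sigma=I$ it is

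$$\tilde J_{jj}=J_{jj}+\tfrac12(1-\lambda_j^2)D_j. \tag{6}$$

A single graph is therefore compatible with any noise covariance, any signs of the couplings, and any overall coupling strength from each source.

## 3 Recovery of Langevin systems

Let $U\subset\mathbb R^n$ be open. A Langevin system $dy=f(y)\,dt+dw$, with $dw\sim\mathcal N(0,\Sigma(y)\,dt)$, is specified by a *drift* $f:U\to\mathbb R^n$ and a positive-definite covariance field $\Sigma$, the *ghost*. Both are assumed smooth. With $J=\nabla f$ the Jacobian, the *GC map* is $y\mapsto\mathcal G(J(y),\Sigma(y))$.

A *twin* of $(f,\Sigma)$ is a system $(\tilde f,\tilde\Sigma)$, defined on a nonempty connected open set $V\subset U$, with the same GC map on $V$. The *trivial* twins are

$$\tilde f=f+\text{constant},\qquad \tilde\Sigma(y)=\nu(y)\Sigma(y),\quad\nu>0. \tag{7}$$

We say that a property holds for *almost every drift* if, for every smooth $f_0$, it holds for $f_0+g$ for Lebesgue-almost every polynomial map $g$ of degree at most $n^2+1$. This is the notion of prevalence used in embedding theory (Sauer et al., 1991). Our principal result is the following.

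**Theorem 1.** *Let $n\ge3$ and fix a ghost $\Sigma$. For almost every drift $f$, a twin $(\tilde f,\tilde\Sigma)$ of $(f,\Sigma)$ is trivial whenever the correlation matrix of $\tilde\Sigma$ either agrees with that of $\Sigma$ on $V$ or is constant on $V$.*

*Proof.* This is given in Appendix C. ∎

Part of the drift can still be recovered when nothing is known about the noise.

**Theorem 2.** *Let $n\ge4$. For almost every drift $f$ and every ghost $\Sigma$, every twin of $(f,\Sigma)$ satisfies*

$$\partial_j\tilde f_i\;\partial_kf_i=\partial_k\tilde f_i\;\partial_jf_i\qquad(j,k\ne i). \tag{8}$$

*Consequently, near any point of $V$ where $\partial_jf_i\ne0$ for some $j\ne i$, there is a smooth function $F_i$ of two variables with*

$$\tilde f_i(y)=F_i\big(f_i(y),y_i\big). \tag{9}$$

*Proof.* This is given in Appendix B. ∎

Neither dimension threshold can be lowered, and the freedom in (9) cannot be removed.

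**Theorem 3.** *Fix $y_0\in U$, and suppose that $J(y_0)$ lies outside a certain null set of matrices depending only on $\Sigma(y_0)$. Then the following twins exist, each on some neighbourhood of $y_0$.*

*(a) If $n=2$, there is a family of twins with $\tilde\Sigma=\Sigma$ and distinct Jacobian fields, parametrised by two smooth functions of one variable.*

*(b) If $n\ge3$, every drift of the form (9) with $\tilde J(y_0)$ close enough to $J(y_0)$ is the drift of a twin.*

*(c) If $n=3$, any smooth $\tilde f_1,\tilde f_2$ whose gradients at $y_0$ are close enough to those of $f_1,f_2$ are the first two drift components of a twin.*

*Proof.* This is given in Appendix D. ∎

Several remarks are in order.

1. Only $f$ is required to be typical. A twin may be any smooth system, need not be close to $(f,\Sigma)$, and may be defined on an arbitrarily small open set.

2. Theorem 1 covers three common situations: a known ghost, uncorrelated noise with unknown state-dependent variances, and additive noise with an unknown covariance matrix. In each, the map determines the signs of the couplings and the self-couplings $J_{jj}$. It therefore also determines the unconditional and multivariate GC maps, which are functions of $(J,\Sigma)$.

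3. One value of the drift, such as the position of one equilibrium, fixes the constant in (7).

4. Theorem 2 says that the map reveals, locally, which states of the other variables drive $y_i$ equally. Theorem 3(b) says that a change in the response of $y_i$ to that drive can be concealed by a change of ghost. This is a nonlinear counterpart of the receiver independence noted by Stokes and Purdon (2017).

5. Some drifts must be excluded. If $f_i=\sum_jf_{ij}(y_j)$ and $\Sigma=I$, then $J_j$ depends on $y_j$ alone. Wherever (5) and (6) apply, any smooth positive functions $\lambda_j(y_j)$ produce another Jacobian field, and hence a twin. Linear systems and additive neural rate models are of this kind.

Theorem 1 does not tell us whether a particular drift is exceptional. In higher dimensions we can give a test involving only first and second derivatives.

**Theorem 4.** *Let $n\ge6$ and $\Sigma=I$. Suppose that the following hold on a dense subset of $U$.*

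*(i) All off-diagonal entries of $J$ are nonzero.*

*(ii) For each $j\ne k$ and each choice of signs $\varepsilon_i$, the $(n-2)\times4$ matrix with rows*

$$\big(\partial_jf_i,\ \ \varepsilon_i\partial_kf_i,\ \ \partial_j\partial_kf_i,\ \ \varepsilon_i\partial_j\partial_kf_i\big),\qquad i\ne j,k,$$

*has rank 3 if the signs are all equal, and rank 4 otherwise.*

*(iii) For each $j$, the vectors $(\partial_kJ_{jj})_{k\ne j}$ and $(\partial_k\|J_j\|^2)_{k\ne j}$ are linearly independent.*

*Then every twin with $\tilde\Sigma=I$ is trivial. Lebesgue-almost every quadratic drift satisfies these conditions.*

*Proof.* This is given in Appendix E. ∎

### 3.1 Example: the Lorenz system

Barnett et al. (2025) illustrate their construction with the Lorenz (1963) system and $\Sigma=I$. For $\sigma,\rho,\beta>0$, its drift is the case $\varepsilon_1=\varepsilon_2=\varepsilon_3=1$ of

$$\big(\ \sigma(\varepsilon_1y_2-y_1),\quad \varepsilon_2y_1(\rho-y_3)-y_2,\quad \varepsilon_3y_1y_2-\beta y_3\ \big). \tag{10}$$

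**Proposition 1.** *With $\Sigma=\tilde\Sigma=I$, the drifts having the Lorenz GC map are exactly the eight drifts (10) with $\varepsilon_i=\pm1$, plus constants.*

*Proof.* By (3), the eight drifts have the same map. For the converse, put $z=y_3-\rho$ and work in an open box on which $y_1y_2z\ne0$. We have

$$J=\begin{bmatrix}-\sigma&\sigma&0\\-z&-1&-y_1\\y_2&y_1&-\beta\end{bmatrix},\qquad \begin{aligned}D_1&=\sigma+(\sigma^2+y_2^2+z^2)^{1/2},\\ D_2&=1+(1+\sigma^2+y_1^2)^{1/2},\\ D_3&=\beta+(\beta^2+y_1^2)^{1/2}.\end{aligned}$$

A twin satisfies (5) and (6) with $r_i=1$, constant signs and smooth $\lambda_j$.

Since $\tilde J_{13}=0$, the component $\tilde f_1$ is independent of $z$. Hence so are $(1-\lambda_1^2)D_1$ and $\lambda_2$, and with $\lambda_2$ the whole column $\tilde J_2$. The identity $\partial_2\tilde J_1=\partial_1\tilde J_2$ then shows that $z\,\partial_2\lambda_1$ and $\partial_2(y_2\lambda_1)$ are independent of $z$. Thus $\lambda_1=\partial_2(y_2\lambda_1)-y_2\partial_2\lambda_1$ is rational in $z$. As $D_1$ is not, $(1-\lambda_1^2)D_1$ can be independent of $z$ only if $\lambda_1=1$.

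Now $\partial_1\tilde J_j=\partial_j\tilde J_1$ is constant for $j=2,3$. So $\lambda_j$ and $(1-\lambda_j^2)D_j$ are rational in $y_1$ while $D_j$ is not, which gives $\lambda_2=\lambda_3=1$. The same identities equate the two signs in each of rows 2 and 3, so $\tilde f$ has the form (10) on the box, up to a constant. Finally, the continuous functions $\partial_2\tilde f_1/\sigma$, $\partial_1\partial_3\tilde f_2$ and $\partial_1\partial_2\tilde f_3$ equal $\pm1$ on a dense subset of $V$, so the signs are the same throughout $V$. ∎

For the signs $(-1,1,1)$, the function $L=\rho y_1^2+\sigma(y_2^2+y_3^2)$ satisfies $\dot L=-2\sigma(\rho y_1^2+y_2^2+\beta y_3^2)$ along the deterministic flow. The chaotic Lorenz system thus shares its entire GC map with a system whose orbits all converge to the origin. By Theorem 1, almost every polynomial perturbation of degree at most 10 removes this ambiguity.

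## 4 Discussion

A single Granger-causal graph says little about the parameters behind it, but a field of such graphs typically determines them. The difference comes from the equality of mixed partial derivatives. It ties together the scale factors and signs in (5), which can be chosen separately at any one point. Additive networks escape because their mixed partial derivatives vanish. For GC maps, then, whether effect determines mechanism depends on the number of variables, on whether inputs interact, and on what is known about the noise correlations.

*Limitations:* These are uniqueness theorems for a map known exactly on an open set. They give no error bounds, and do not apply to a map known only on a lower-dimensional attractor. Almost every drift is fully coupled, so a prescribed sparse architecture needs a separate analysis, as in Section 3.1. We do not claim that the degree $n^2+1$ is the least possible.

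*Future directions:* It would be useful to know which sparse interaction graphs permit recovery. The proof of Theorem 4 also suggests a numerical method, since it obtains the relative scales and signs from null vectors of matrices with four columns. Its stability remains to be studied.

## Appendices

## A Counting Taylor coefficients

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998, Chapters 2 and 9).

- A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- A semialgebraic set has a finite partition into smooth semialgebraic manifolds, on each of which a given linear projection has constant rank.
- A semialgebraic subset of such a manifold with empty interior has smaller dimension, as does its closure.
- Projection does not increase dimension. The dimension of a semialgebraic set is at most that of its projection plus the largest fibre dimension.

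For a linear space $\mathcal T$ of pairs of $n\times n$ matrices, and $\xi\in\mathbb R^n$, put

$$\mathcal T_\xi=\{(a,\tilde a)\in\mathbb R^{2n}:(a\xi^{\mathsf T},\tilde a\xi^{\mathsf T})\in\mathcal T\}.$$

Call $\mathcal T$ *thick* if $\dim\mathcal T_\xi\ge n$ for all $\xi\ne0$. Call a nonempty smooth submanifold of the space of pairs $(J,\tilde J)$ *thick* if all its tangent spaces are thick. The diagonal $\tilde J=J$ is an example.

**Lemma 2.** *Let $n\ge3$, and let $\mathcal Z$ be a semialgebraic set of quadruples $(\pi,c,J,\tilde J)$, with $\pi\in\mathbb R^m$ and $c,J,\tilde J\in\mathbb R^{n\times n}$. Suppose that no fibre $\mathcal Z_{\pi,c}$ contains a thick manifold. Fix a smooth map $\pi:U\to\mathbb R^m$. Then almost every drift $f$ has the following property: for every constant $c$ and every smooth $\tilde f$ on an open $V\subset U$, the set*

$$\{y\in V:(\pi(y),c,\nabla f(y),\nabla\tilde f(y))\in\mathcal Z\} \tag{A1}$$

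*is nowhere dense.*

The estimate in the proof is an elementary form of Cartan's inequality for prolongations (Bryant et al., 1991).

*Proof.* Partition $\mathcal Z$ into manifolds on which the projection to $(\pi,c)$ has constant rank. On each piece, the points where the tangent space of the fibre is thick form a semialgebraic set. It has empty interior, since otherwise a fibre would contain a thick manifold. Remove its closure from the piece, and repeat the construction on the removed set, which has smaller dimension. We obtain a finite partition of $\mathcal Z$ into manifolds $S$ whose fibres have no thick tangent space.

The preimage in $V$ of each $S$ is locally closed, so it is nowhere dense unless it has interior. Hence, if (A1) is not nowhere dense, a neighbourhood of some rational point $y_0$ is mapped into a single $S$. There are countably many pairs $(y_0,S)$. For each, we show that this confines the Taylor polynomial of $f$ at $y_0$, of degree $k=n^2+1$, to a fixed null set. That suffices, because adding $f_0$ only translates the Taylor polynomial.

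Take $y_0=0$ and replace $\pi$ by its Taylor polynomial of degree $k$. Let $X$ be the set of pairs $(c,u)$, with $u:\mathbb R^n\to\mathbb R^{2n}$ polynomial of degree at most $k$, for which $\zeta(y)=(\pi(y),c,\nabla u(y))$ satisfies

$$\zeta(0)\in S,\qquad \operatorname{dist}(\zeta(y),S)=O(|y|^k).$$

This set is semialgebraic. It contains the pair formed by $c$ and the Taylor polynomial of any $(f,\tilde f)$ under consideration. We bound its dimension one degree at a time.

Suppose two members of $X$ have the same $c$ and agree in all degrees below $d$, where $2\le d\le k$. Let $h$ be the difference of their terms of degree $d$, and let $\mathcal T$ be the tangent space of the fibre of $S$ at $\zeta(0)$. Substitute both members into local defining equations for $S$, subtract, and compare terms of degree $d-1$. This gives

$$\nabla h(y)\in\mathcal T\quad\text{for all }y. \tag{A2}$$

In degree $d=1$, the terms of $u$ range over a fibre of $S$. Its dimension is $\dim\mathcal T$, which is again the dimension of the space of homogeneous solutions of (A2) of that degree.

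Choose $\xi\ne0$ with $\dim\mathcal T_\xi\le n-1$, and linear coordinates $(y',t)$ with $t=\xi^{\mathsf T}y$. Write $h=\sum_lt^lh_l(y')$. If $l\ge1$ and $h_0=\dots=h_{l-1}=0$, the coefficient of $t^{l-1}$ in (A2) shows that $h_l$ takes values in $\mathcal T_\xi$. So each monomial divisible by $t$ contributes at most $n-1$ dimensions, and each other monomial at most $2n$.

There are $N=\binom{n+k}{n}$ monomials of degree at most $k$, of which $N'=\binom{n+k-1}{n-1}$ do not involve $t$. Allowing $n^2$ dimensions for $c$, and using $N=(n+k)N'/n$, we find

$$\dim X\le n^2+(n-1)N+(n+1)N'=nN+n^2-N'/n.$$

For $n\ge3$ we have $N'\ge\binom{n^2+n}{2}>n^3$, so $\dim X<nN$. The Taylor polynomials of $f$ form a space of dimension $nN$, and the projection of $X$ to that space is therefore null. ∎

**Corollary 1.** *Let $\mathcal N_{\pi,c}$ be a semialgebraic family of null sets of $n\times n$ matrices. For almost every drift and every $c$, the set of $y$ with $J(y)\in\mathcal N_{\pi(y),c}$ is nowhere dense.*

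*Proof.* Apply Lemma 2 to $\mathcal N_{\pi,c}\times\{0\}$, with $\tilde f=0$. A thick manifold in this set would have every $(a\xi^{\mathsf T},0)$ as a tangent vector, so $\mathcal N_{\pi,c}$ would have interior. ∎

## B Proof of Theorem 2

Let $n\ge3$, and let $J,\tilde J$ have nonzero off-diagonal entries. Put $b_{ij}=\tilde J_{ij}/J_{ij}$ for $i\ne j$. Relation (5) implies

$$|b_{ij}|=r_i\lambda_j. \tag{B1}$$

We normalise by $r_1=1$, which amounts to rescaling $\tilde\Sigma$. Then $r_i=|b_{ij}/b_{1j}|$ for any $j\ne1,i$, so $r$ and $\lambda$ are smooth functions of $(J,\tilde J)$. Suppose $(a\xi^{\mathsf T},\tilde a\xi^{\mathsf T})$ is tangent to a manifold on which (B1) holds, and let $\mu_i,\ell_j$ be the derivatives of $\log r_i,\log\lambda_j$ along it. Then

$$\xi_j\left(\frac{\tilde a_i}{\tilde J_{ij}}-\frac{a_i}{J_{ij}}\right)=\mu_i+\ell_j\quad(i\ne j),\qquad\mu_1=0. \tag{B2}$$

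For $n\ge4$, call $J$ *regular* if its off-diagonal entries are nonzero and $J_{ij}J_{kl}\ne J_{il}J_{kj}$ for all distinct $i,j,k,l$. Call row $i$ *proportional* if $b_{ij}$ has the same value $T_i$ for all $j\ne i$. "Generic $\xi$" will mean $\xi$ outside a proper algebraic subset.

**Lemma 3.** *Let $n\ge4$, let $J$ be regular and let $\xi$ be generic. If every row is proportional, the solutions $(a,\tilde a,\mu,\ell)$ of (B2) are exactly those with $\tilde a_i=T_ia_i$ and $\mu=\ell=0$. Otherwise the solution space has dimension at most $n-1$.*

*Proof.* Let $m$ be the number of proportional rows. First consider solutions with all $\ell_j$ equal. Since $n-1\ge3$, for generic $\xi$ the vector $(1/\xi_j)_{j\ne i}$ lies outside the span of $(1/J_{ij})_{j\ne i}$ and $(1/\tilde J_{ij})_{j\ne i}$. Both sides of (B2) must therefore vanish. Thus $\mu=\ell=0$ and $\tilde a_i=b_{ij}a_i$ for all $j\ne i$, and these solutions form a space of dimension $m$.

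The full solution space has dimension $m+d$, where $d\le n-1$ is the dimension of the space of vectors $\ell$ that occur, modulo constant vectors. Relabel the indices so that the proportional rows come first. Each proportional row gives

$$\ell_j=x_i\,\xi_j/J_{ij}-\mu_i\quad(j\ne i),\qquad x_i=\tilde a_i/T_i-a_i.$$

If $m\ge1$, then $x_1$ and $\ell_1-\ell_2$ determine $\ell$ modulo constants, so $d\le2$.

If $m\ge2$, then

$$x_1\left(\frac{\xi_3}{J_{13}}-\frac{\xi_4}{J_{14}}\right)=\ell_3-\ell_4=x_2\left(\frac{\xi_3}{J_{23}}-\frac{\xi_4}{J_{24}}\right). \tag{B3}$$

So $\ell_3=\ell_4$ forces $x_1=x_2=0$, and then $\ell$ is constant. Hence $d\le1$.

If $m\ge3$, then (B3) also holds with $1,2,3$ permuted cyclically, and a nonconstant $\ell$ has $x_1x_2x_3\ne0$. By regularity, these equations express $x_1/x_2$, $x_2/x_3$ and $x_3/x_1$ as nonconstant rational functions of $\xi_3/\xi_4$, $\xi_1/\xi_4$ and $\xi_2/\xi_4$ respectively. For generic $\xi$ their product is not 1, so $d=0$.

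Thus $m+d\le n-1$ unless $m=n$, in which case $d=0$. ∎

To prove Theorem 2, let $\mathcal Z$ consist of the pairs $(J,\tilde J)$ for which $J$ is regular, (B1) holds for some positive $r,\lambda$, and some row is not proportional. This semialgebraic set involves neither ghost, and by Lemma 3 it contains no thick manifold. By Lemma 2 and Corollary 1, for almost every $f$ and any twin, all rows are proportional on a dense subset of $V$. Equation (8) follows by continuity.

Where $\partial_jf_i\ne0$ for some $j\ne i$, we may include $f_i$ and $y_i$ in a system of local coordinates. By (8), $d\tilde f_i$ is a combination of $df_i$ and $dy_i$, which gives (9). ∎

## C Proof of Theorem 1

Fix a positive-definite matrix $\Sigma$ and a positive-definite correlation matrix $C$. We study the relation

$$\mathcal G(J,\Sigma)=\mathcal G(\tilde J,\tilde\Sigma),\qquad\tilde\Sigma\text{ has correlation matrix }C, \tag{C1}$$

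for $J$ with nonzero off-diagonal entries. Define matrices $R_j$ by

$$(R_ja)_i=b_{ij}a_i\quad(i\ne j),\qquad \tilde p_j(R_ja)=\lambda_j^2\,p_j(a).$$

By Lemma 1, $R_j$ is well defined and invertible, and $R_j\tau_j=\tilde\tau_j$. Its off-diagonal entries vanish outside row $j$. We write $\tilde\tau_{ij}$ for entry $i$ of $\tilde\tau_j$, so that $\tilde\tau_{ij}=\tilde J_{ij}\neq0$ when $i\ne j$.

### C.1 Exceptional Jacobians

For $n=3$, put

$$\kappa=\frac{J_{12}J_{23}J_{31}}{J_{21}J_{32}J_{13}},$$

and call $J$ *regular* if its off-diagonal entries are nonzero and $|\kappa|\ne1$. By (B1), $|\tilde\kappa|=|\kappa|$. For regular $J$, the vectors $\tilde\tau_1,\tilde\tau_2,\tilde\tau_3$ are therefore not all parallel, since that would give $\tilde\kappa=1$.

For $n\geq3$, let $\mathcal N_{\Sigma,C}$ consist of the matrices $J$ that are not regular or have linearly dependent $\tau_1,\dots,\tau_n$. When $n=3$, we also include every $J$ for which some solution of (C1) satisfies, after a permutation of the indices,

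$$(R_1)_{13}=0,\qquad \tilde\tau_{11}/\tilde J_{21}=\tilde J_{13}/\tilde J_{23}. \tag{C2}$$

These sets form a semialgebraic family. We check that each is null. The irregular matrices are clearly null. The function $\det(\tau_1,\dots,\tau_n)$ is analytic on the connected set of matrices with no zero column, and is nonzero at $J=-I$, so its zero set is null.

For (C2), write $\tilde\Sigma=\Lambda C\Lambda$ with $\Lambda$ positive and diagonal. Replacing $(\tilde J,\tilde\Sigma)$ by $(\Lambda^{-1}\tilde J\Lambda,C)$ preserves the graph, and multiplies $\tilde\tau_j$ and $R_j$ on the left by $\Lambda_{jj}\Lambda^{-1}$. It therefore preserves (C2). For this check we may thus assume $\tilde\Sigma=C$, which fixes the $r_i$ in (5).

Fix a first column $J_1$ with $p_1(e_3)\ne0$. Almost every column qualifies, since $p_1(e_3)=\partial D_1/\partial J_{31}$ is analytic and not identically zero. For each choice of signs, $\tilde J_1$ is a nonvanishing polynomial function of $\lambda_1>0$, by Section 2. The first equation of (C2) reads

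$$\pm\,r_3\,\tilde p_1(e_3)=\lambda_1\,p_1(e_3).$$

The left side is analytic in $\lambda_1$ and bounded, by (2), while the right side is unbounded. So there are at most countably many solutions $\lambda_1$. The second equation of (C2) then leaves at most countably many values for $J_{13}/J_{23}$. By Fubini's theorem, $\mathcal N_{\Sigma,C}$ is null.

Let $\mathcal Z_{\Sigma,C}$ be the set of pairs $(J,\tilde J)$, with $J\notin\mathcal N_{\Sigma,C}$, that satisfy (C1) for some $\tilde\Sigma$ with

$$\tilde\Sigma_{11}=\Sigma_{11},\qquad(\tilde J,\tilde\Sigma)\ne(J,\Sigma).$$

Here $\tilde\Sigma$ is determined by $r$, and so is a smooth function of $(J,\tilde J)$. Suppose, for a contradiction, that $\mathcal Z_{\Sigma,C}$ contains a thick manifold $W$.

### C.2 Tangent vectors of a thick manifold

Write $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones. Take $\xi$ with no zero entry, and put $\eta_j=1/\xi_j$. A tangent vector $(a\xi^{\mathsf T},\tilde a\xi^{\mathsf T})$ of $W$ satisfies (B2). Along it, $\delta\tilde K=-\operatorname{diag}(\mu)\tilde K-\tilde K\operatorname{diag}(\mu)$. Differentiating $\tilde D_j=\lambda_j^2D_j$ and using Lemma 1 gives

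$$\tilde p_j(\xi_j\tilde a-\mu\circ\tilde\tau_j)=\ell_j\,\tilde p_j(\tilde\tau_j)+\xi_j\lambda_j^2\,p_j(a).$$

A vector is determined by its entries $i\ne j$ and its value under $\tilde p_j$. So this equation and (B2) combine to give

$$\tilde a-R_ja=\eta_j\,(\mu+\ell_j\mathbf 1)\circ\tilde\tau_j\quad(j=1,\dots,n),\qquad\mu_1=0. \tag{C3}$$

**Lemma 4.** *At each point of $W$ there is a matrix $T$ such that:*

*(i) $(T-R_j)a\in\mathbb R\tilde\tau_j$ for all $a$ and $j$;*

*(ii) for every matrix $H$, the pair $(H,TH)$ is tangent to $W$, and the derivative of $\tilde\Sigma$ along it is zero.*

*Proof.* It suffices to find $T$ satisfying (i) such that, for generic $\xi$, every solution of (C3) has $\tilde a=Ta$ and $\mu=0$. Thickness then makes every $(a\xi^{\mathsf T},Ta\xi^{\mathsf T})$ a tangent vector with $\mu=0$. These vectors span the pairs $(H,TH)$, which gives (ii).

For $n\ge4$, thickness and Lemma 3 show that every row is proportional, and that every solution has $\tilde a=Ta$ and $\mu=\ell=0$, with $T=\operatorname{diag}(T_i)$. By thickness every $a$ occurs, so (C3) gives $R_j=T$.

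Now let $n=3$. Then (C3) consists of 9 equations in 11 free unknowns, and we examine their linear dependencies. For triples of vectors $\theta=(\theta_1,\theta_2,\theta_3)$, with $\theta_{ij}$ entry $i$ of $\theta_j$, define

$$\Theta_0=\Big\{\theta:\ \sum_j\theta_j=0,\ \ \theta_j^{\mathsf T}\tilde\tau_j=0\text{ for each }j\Big\},\qquad \Theta=\Big\{\theta\in\Theta_0:\ \sum_jR_j^{\mathsf T}\theta_j=0\Big\}.$$

As the $\tilde\tau_j$ are not all parallel, $\dim\Theta_0=3$. For any $\eta\in\mathbb R^3$, define

$$Z_\eta:\Theta\to\mathbf 1^\perp,\qquad Z_\eta\theta=\sum_j\eta_j\,\theta_j\circ\tilde\tau_j.$$

Reading off the coefficients of $\tilde a$, $\ell$, $a$ and $\mu$ shows that the dependencies of (C3) form $\ker Z_\eta$. Its solution space therefore has dimension $2+\dim\ker Z_\eta$. By thickness, $\ker Z_\eta\ne0$ whenever $\eta$ has no zero entry.

No nonzero $\theta$ lies in the kernel of every $Z_\eta$. Such a $\theta$ would have $\theta_{ij}=0$ for $i\ne j$, and $\sum_j\theta_j=0$ would then give $\theta=0$. It follows that $\dim\Theta\ge2$.

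We claim that some $Z_\eta$ has rank 2. Suppose not. In a linear space of maps of rank at most one, either all maps vanish on a common hyperplane or all take values in a common line. This is because two rank-one maps with different kernels and different images have a sum of rank 2. The first alternative has just been excluded. Hence

$$\theta_{ij}\tilde\tau_{ij}=z_i\,w_j(\theta)$$

for a fixed nonzero $z\perp\mathbf 1$ and an injective linear map $w:\Theta\to\mathbb R^3$.

Let $z_i\ne0$. If $\tilde\tau_{ii}=0$, then $w(\Theta)$ is orthogonal to $e_i$. Otherwise $\sum_j\theta_{ij}=0$ shows that it is orthogonal to $(1/\tilde\tau_{ij})_j$. At least two indices $i$ have $z_i\ne0$, and their normal vectors are parallel because $\dim w(\Theta)\ge2$. So the corresponding rows of $(\tilde\tau_{ij})$ have no zero entries and are multiples of one another. They cannot be all three rows, since the $\tilde\tau_j$ are not all parallel.

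After relabelling, we may therefore take $z=(1,-1,0)$ and $\tilde\tau_{1j}=c\,\tilde\tau_{2j}$ for all $j$. Then $\theta_{2j}=-c\,\theta_{1j}$ and $\theta_{3j}=0$, while $(\theta_{1j})_j$ ranges over the whole plane $\mathbf 1^\perp$. The condition $\sum_j\theta_j^{\mathsf T}R_je_3=0$ now says that

$$(R_j)_{13}-c\,(R_j)_{23}$$

is independent of $j$. It vanishes for $j=3$, and equals $(R_1)_{13}$ for $j=1$. Both equations of (C2) thus hold, contradicting $J\notin\mathcal N_{\Sigma,C}$. This proves the claim.

For generic $\eta$, then, $Z_\eta$ has rank 2 and a nonzero kernel. Hence $\Theta=\Theta_0$, and the solution space of (C3) has dimension exactly 3. The linear map

$$(\tilde a,c_1,c_2,c_3)\mapsto(\tilde a-c_j\tilde\tau_j)_{j=1,2,3}$$

is injective, with image $\Theta_0^\perp$. Since $\Theta=\Theta_0$, this image contains $(R_ja)_j$ for every $a$. So $R_ja=Ta-c_j(a)\tilde\tau_j$ for linear maps $T,c_j$ independent of $\eta$, which is (i). The choices $\tilde a=Ta$, $\mu=0$, $\ell_j=\xi_jc_j(a)$ give a three-dimensional space of solutions of (C3), and hence all of them. ∎

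### C.3 An affine symmetry

The matrix $T$ of Lemma 4 is invertible. Indeed, if $Ta=0$, then (i) gives $a\in R_j^{-1}(\mathbb R\tilde\tau_j)=\mathbb R\tau_j$ for every $j$, so $a=0$. Also $T\tau_j\in\mathbb R\tilde\tau_j$, so the $\tilde\tau_j$ are linearly independent. Consequently condition (i) for *any two* indices $j$ already determines $T$. In particular $T$ is a smooth function on $W$, being the solution of an injective linear system with smooth coefficients.

Fix a point of $W$, an index $j$ and a small vector $h$. By (ii), the vector field $(he_j^{\mathsf T},The_j^{\mathsf T})$ is tangent to $W$, and we may follow its flow for unit time. Along the flow, $\tilde\Sigma$ is constant, as are the columns $J_k,\tilde J_k$ for $k\ne j$. Hence $R_k$ and $\tilde\tau_k$ are constant for these $k$. Because $n\ge3$, there are at least two such indices, so $T$ is constant too. The flow therefore carries $(J_j,\tilde J_j)$ to $(J_j+h,\tilde J_j+Th)$.

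Put $B_j=\tilde J_j-TJ_j$, and regard $D_j,\tilde D_j$ as functions of a column. We have shown that, for all $v$ near $J_j$ and with $\tilde v=Tv+B_j$,

$$\frac{\tilde v_i^2}{\tilde\Sigma_{ii}\tilde D_j(\tilde v)}=\frac{v_i^2}{\Sigma_{ii}D_j(v)}\qquad(i\ne j). \tag{C4}$$

The matrices $T$ and $\tilde\Sigma$ are those at the chosen point, and are the same for every $j$.

### C.4 Affine symmetries are trivial

For distinct $i,k\ne j$, (C4) gives the polynomial identity $r_k\tilde v_iv_k=\pm r_i\tilde v_kv_i$. So $v_i$ divides the affine function $\tilde v_i$. Letting $j$ vary, we conclude that $T=\operatorname{diag}(T_i)$ and that $B_j=d_je_j$ for scalars $d_j$. Moreover $T_i^2=r_i^2\lambda_j^2$ for $i\ne j$, where $\lambda_j$ is evaluated at the chosen point. Then (C4) becomes

$$\tilde D_j(Tv+d_je_j)=\lambda_j^2D_j(v).$$

Each side is the square root of a quadratic polynomial, minus an affine function. If the two affine functions differed, squaring would express $\|v\|$ as a rational function. This is impossible, because a positive-definite quadratic form in several variables is not a square. So the affine parts and the quadratics agree separately:

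$$d_j=0,\qquad \tilde K_{jj}T_j=\lambda_j^2K_{jj},\qquad \tilde K_{jj}\,T\tilde KT=\lambda_j^4K_{jj}\,K.$$

The last two equations give

$$\tilde\Sigma=\frac{T\Sigma T}{\lambda_j^2T_j}.$$

For $i\ne j$, entry $(i,i)$ yields $r_i^2=T_i^2/(\lambda_j^2T_j)=r_i^2/T_j$. Thus $T_j=1$ for every $j$. It follows that $\tilde J=J$ and, since $\tilde\Sigma_{11}=\Sigma_{11}$, that $\tilde\Sigma=\Sigma$. This contradicts the definition of $\mathcal Z_{\Sigma,C}$, which therefore contains no thick manifold.

Finally, apply Lemma 2 to the semialgebraic family $\mathcal Z_{\Sigma,C}$, and Corollary 1 to $\mathcal N_{\Sigma,C}$. When the correlations agree, take $\pi(y)$ to consist of $\Sigma(y)$ and its correlation matrix. When the twin has constant correlations, take $\pi(y)=\Sigma(y)$ and $c=C$. In both cases, for almost every drift, every such twin satisfies

$$\tilde J=J,\qquad \tilde\Sigma/\tilde\Sigma_{11}=\Sigma/\Sigma_{11}$$

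on a dense subset of $V$. Continuity and the connectedness of $V$ give (7). ∎

## D Proof of Theorem 3

We assume that the off-diagonal entries of $J(y_0)$ are nonzero and that its vectors $\tau_j$ are independent. As in Appendix C.1, this excludes a null set.

(a) Take $\tilde\Sigma=\Sigma$ and all signs positive in (5). Let $\Gamma_j(y,\lambda_j)$ be the resulting column $\tilde J_j$. At $\lambda_j=1$, its derivative in $\lambda_j$ has off-diagonal entry $J_{ij}$ and value $2D_j$ under $p_j$, so it equals $\tau_j$. The two columns form a Jacobian field locally if and only if

$$\partial_2\big[\Gamma_1(y,\lambda_1(y))\big]=\partial_1\big[\Gamma_2(y,\lambda_2(y))\big].$$

Since $\tau_1,\tau_2$ are independent, near $y=y_0$ and $\lambda=(1,1)$ this system takes the form

$$\partial_2\lambda_1=\Phi_1(y,\lambda),\qquad\partial_1\lambda_2=\Phi_2(y,\lambda)$$

with smooth $\Phi_1,\Phi_2$. This is the classical Goursat problem. Picard iteration gives a smooth local solution for any smooth data near 1, with $\lambda_1$ prescribed on the horizontal line through $y_0$ and $\lambda_2$ on the vertical line. Different data give different Jacobian fields.

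(b) We first show that, for almost every $J$, the map

$$\Sigma\mapsto(\Sigma_{11},\dots,\Sigma_{nn},D_1,\dots,D_n) \tag{D1}$$

is a submersion at $\Sigma(y_0)$. By (4), $\delta D_j=-x_j^{\mathsf T}\,\delta\Sigma\,x_j/(2s_j)$, where $x_j=K\tau_j$. It therefore suffices that the off-diagonal parts of the matrices $x_jx_j^{\mathsf T}$ be independent. By analyticity, we need only one example with no zero column.

Let $J_j$ be the reflection of $e_j$, for the inner product $\langle\cdot,\cdot\rangle$, in the hyperplane orthogonal to $\Sigma(e_j+e_{j+1})$, with indices modulo $n$. Then $s_j=1$, and $x_j$ is a nonzero multiple of $e_j+e_{j+1}$. For $n\ge3$ the pairs $\{j,j+1\}$ are distinct, which gives the required independence.

Now suppose that $\tilde J_{ij}=r_i\lambda_jJ_{ij}$ for $i\neq j$ near $y_0$, with $r,\lambda$ smooth. Suppose also that, at $y_0$, the $r_i,\lambda_j$ are close to 1 and $\tilde J$ is close to $J$. Since (D1) is a submersion, the implicit function theorem gives a smooth ghost near $y_0$ with $\tilde\Sigma_{ii}=r_i^2\Sigma_{ii}$ and $\tilde D_j=\lambda_j^2D_j$. By (5), this defines a twin. For a drift of the form (9), take $r_i=\partial F_i/\partial f_i$ and $\lambda_j=1$.

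(c) For $n=3$, the linear map taking $(\log r,\log\lambda)$ to $(\log r_i+\log\lambda_j)_{i\neq j}$ has rank 5. Positive numbers $b_{ij}$ therefore factor as $r_i\lambda_j$ exactly when $\tilde\kappa=\kappa$.

Given $\tilde f_1,\tilde f_2$, the condition $\tilde\kappa=\kappa$ is a linear equation $\partial_1\tilde f_3=\omega(y)\,\partial_2\tilde f_3$ with smooth $\omega$. Solve it by characteristics, with $\tilde f_3=f_3$ on the plane through $y_0$ on which $y_1$ is constant. Then $\tilde J(y_0)$ is close to $J(y_0)$, and the construction in (b) supplies the ghost. ∎

## E Proof of Theorem 4

Conditions (i)–(iii) are open, since the rank in (ii) is at most 3 when the signs are equal. Work in a ball in $V$ on which they hold. By (5), a twin has $\tilde J_{ij}=\varepsilon_{ij}\lambda_jJ_{ij}$ for $i\ne j$, with constant signs and smooth $\lambda_j>0$.

For $i\ne j,k$ we have $\partial_k\tilde J_{ij}=\partial_j\tilde J_{ik}$. These equations say that

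$$(\partial_k\lambda_j,\ -\partial_j\lambda_k,\ \lambda_j,\ -\lambda_k)$$

is a null vector of the matrix in (ii), with $\varepsilon_i=\varepsilon_{ij}\varepsilon_{ik}$. So these signs have a common value $\varepsilon$, and the null space is spanned by $(0,0,1,-\varepsilon)$. Positivity gives $\varepsilon=1$, and hence $\lambda_j=\lambda_k$ and $\partial_k\lambda_j=0$.

As this holds for all $j\ne k$, the $\lambda_j$ equal one constant $\lambda$, and $\tilde J_{ij}=T_iJ_{ij}$ for $i\ne j$, with constants $T_i=\pm\lambda$. For $k\ne j$ we now have $\partial_k\tilde J_{jj}=\partial_j\tilde J_{jk}=T_j\,\partial_kJ_{jj}$. Differentiating (6) gives

$$(T_j-1)\,\partial_kJ_{jj}=\tfrac12(1-\lambda^2)\,\partial_k\big(\|J_j\|-J_{jj}\big)\qquad(k\ne j).$$

By (iii), $\lambda=1$ and $T_j=1$. Thus $\tilde J=J$ on a dense subset of $V$, and the twin is trivial.

For the last assertion, observe that each condition requires a matrix, polynomial in the first and second derivatives of $f$, to attain its largest possible rank. Each can be met separately. This is clear for (i). For (ii), take all $\partial_j\partial_kf_i=1$ and choose the first two columns independent modulo the last two, which is possible because $n-2\ge4$. For (iii), take $\partial_kJ_j=e_j$ and $\partial_lJ_j=e_k$ for distinct $k,l\ne j$, with $J_{kj}\ne0$.

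Almost every quadratic drift therefore satisfies all the conditions at a given point. The relevant minors are then nonzero polynomials in $y$, so the conditions hold on a dense open set. ∎
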